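\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\ch}{\widehat{C}}
\newcommand{\gb}{\bar\gamma}
\newcommand{\bb}{\bar\beta}
\newcommand{\leb}{\mathrm{leb}}
\newcommand{\Ex}{\mathcal{E}}

\title{The Price of Feature-Conditional Coverage\\ for a Batch of Missing Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prediction sets for $m$ outcomes missing at random, built from $n\ge m$ complete observations. We require the guarantee proposed by Lee, Dobriban and Tchetgen Tchetgen: given all $m$ test features, the expected fraction of covered outcomes is at least $1-\alpha$. For continuous features this cannot be achieved informatively without assumptions, and we determine its cost under smoothness. Let the calibration features have a $\beta$-H\"older density on $[0,1]^d$, bounded away from zero, and let the test features have a bounded density. Let the conditional distribution function of the score be $\gamma$-H\"older in the feature and regular in the threshold, with known constants. The propensity score is unknown and need not be smooth. If $(\gamma-1)(d-\gamma)\le 2d\beta$, as is always the case for $\gamma\le1$, we construct an exactly valid procedure whose expected set size exceeds that of the oracle threshold by at most a constant times
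\[
\frac1n+\max_k\,(mn^k)^{-\theta_k/(1+\theta_k)},\qquad
\theta_1=\frac\gamma d,\qquad \theta_k=\frac{\gamma}{d}\cdot\frac{\gamma+(k-2)\beta}{k\gamma-\beta}\quad(2\le k<\gamma/\beta).
\]
For the absolute-value score we prove a matching lower bound over all procedures, which holds even without covariate shift. When $\beta\ge\gamma/2$ the rate is $n^{-1}+(nm)^{-\gamma/(\gamma+d)}$, so the batch size multiplies the calibration size. For rougher densities, further regimes appear, governed by $k$ calibration points falling near one test point.
\end{abstract}

\section{Introduction}

Suppose that features are recorded for $n+m$ units, while outcomes are recorded for the first $n$ and are missing at random for the others. We want prediction sets $\ch_1,\dots,\ch_m$ for the missing outcomes. Weighted conformal prediction \cite{TBCR} provides such sets, but has two drawbacks here:
\begin{enumerate}
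\item It needs the propensity score, and an error in this score can reduce coverage.
\item Its coverage is averaged over the test features, although these features are known and describe the very units we care about.
\end{enumerate}
Lee, Dobriban and Tchetgen Tchetgen \cite{LDT} proposed a target that addresses the second point:
\begin{equation}\label{eq:target}
\E\Big[\frac1m\sum_{j=1}^m\one{Y_{n+j}\in\ch_j}\ \Big|\ X_{n+1},\dots,X_{n+m}\Big]\ge1-\alpha\qquad\text{almost surely.}
\end{equation}
They attain \eqref{eq:target} for discrete features, by pooling scores across feature values. For continuous features, no informative distribution-free method exists even when $m=1$ \cite{Vovk,LW}. They therefore condition on bins of the propensity score. They ask how the bins should be chosen, and whether mild assumptions can reduce the loss caused by estimating the propensity score.

We return to \eqref{eq:target} itself, with continuous features. Since some assumption is needed, we impose H\"older smoothness, and ask how much larger than an oracle's sets the valid sets must be.

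It is not obvious that a batch helps. The guarantee must hold for almost every batch, including those whose points all lie where the outcome is hardest to predict. Hence the biases at different test points cannot be assumed to cancel. What does average out is noise. With $m$ test points, we can afford estimates whose variance at each point is very large, and spend this variance on reducing bias. For large batches, the best procedure looks at neighborhoods so small that most contain no calibration point at all. At this resolution local averages are not available. The difficulty is to divide by the unknown feature density in some other way, and to find out how accurately this can be done.

\subsection{Main contributions}

Our results are for $m\le n$ and the model of Section~\ref{sec:setting}, whose smoothness constants are known.
\begin{enumerate}
\item \textbf{Exact feature-conditional coverage without the propensity score.} Under the condition $(\gamma-1)(d-\gamma)\le2d\beta$, we give a procedure that has coverage at least $1-\alpha$ for every batch. Its excess size is at most of the order displayed in the abstract (Theorem~\ref{thm:upper}). The main tool is an identity that writes the constant $1$ as a sum of products of local density increments at many scales.

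\item \textbf{A matching lower bound.} For the score $|y|$ and all $\beta,\gamma>0$, no valid procedure has excess size of smaller order, whatever the shape of its sets (Theorem~\ref{thm:lower}). There is no logarithmic gap. The bound holds even if the propensity score is known to be constant. Thus the rate depends on the smoothness of the calibration density, and knowing the propensity score does not improve it.

\item \textbf{The limits of two standard approaches.} Procedures that treat test points one at a time pay at least $n^{-\gamma/(\gamma+d)}$. Procedures that are also valid given the calibration features pay at least $n^{-\gamma/d}$ (Proposition~\ref{prop:naive}). For $\gamma<d$ and $m=n$, both bounds exceed our rate by a power of $n$.
\end{enumerate}

\subsection{Problem setting}\label{sec:setting}

Let $A$ indicate that the outcome is observed. As in \cite{LDT}, the calibration points $(X_i,Y_i)_{i\le n}$ are i.i.d.\ from $P_{X\mid A=1}\times P_{Y\mid X}$. Independently, the test points $(X_{n+j},Y_{n+j})_{j\le m}$ are i.i.d.\ from $P_{X\mid A=0}\times P_{Y\mid X}$, and only their features are observed. The features lie in $[0,1]^d$, the outcomes are real, and $1\le m\le n$ throughout.

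Fix a score $s(x,y)$, for example one fitted on separate data, and put
\[
F_t(x)=\PP\{s(X,Y)\le t\mid X=x\},\qquad \Lambda_t(x)=\leb\{y:s(x,y)\le t\}.
\]
Given $\alpha\in(0,1)$, $\beta,\gamma>0$ and $H\ge2$, let $\mathcal P$ be the set of laws satisfying the following conditions.
\begin{itemize}
\item[(A1)] $P_{X\mid A=1}$ has a density $f\ge1/H$ with $\|f\|_{C^\beta}\le H$.
\item[(A2)] $\|F_t\|_{C^\gamma}\le H$ for every $t\in[0,1]$.
\item[(A3)] For every $x$, we have $F_0(x)\le1-\alpha-1/H$ and $F_1(x)\ge1-\alpha+1/H$, and $\Lambda_1(x)$ is finite. On $[0,1]$, the derivatives $\partial_tF_t(x)\in[1/H,H]$ and $\partial_t\Lambda_t(x)\in[0,H]$ exist and are $H$-Lipschitz in $t$.
\item[(A4)] $P_{X\mid A=0}$ has a density bounded by $H$.
\end{itemize}
Condition (A3) says that the relevant quantiles lie in a known interval, rescaled to $[0,1]$, on which the score has a regular density. It allows unbounded outcomes. For an absolute residual score, $\Lambda_t=2t$. Given (A1), condition (A4) holds with some constant whenever the propensity score is bounded away from $0$ and $1$. We use (A4) only to bound the expected size, and not for validity.

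\subsection{Related work}

The closest work is \cite{LDT}, from which we take the target \eqref{eq:target} and the idea of calibrating one threshold for the whole batch. Marginal guarantees for functions of a batch are developed in \cite{LTD}. Distribution-free conditional coverage for one test point is impossible with informative sets \cite{Vovk,LW,BCRT}. Local, relaxed and asymptotic versions are studied in \cite{LW,Guan,HB,GCC,MPZ}. Under covariate shift, estimated weights are treated in \cite{LC,YKT}, and minimax limits for a known shift in \cite{Isaev}. We are not aware of a published minimax analysis of \eqref{eq:target} for continuous features and $m>1$. For $m=1$ and $\gamma\le1$, our rate is what a bias--variance calculation for the binned method of \cite{LW} suggests; the new phenomena concern $m>1$.

Several of our tools have precedents. Lee and Barber \cite{LB} showed that a few repeated feature values can suffice for distribution-free inference in regression. Armstrong and Koles\'ar \cite{AK} found optimal inference for averages of a regression function given all features. Here we average over the calibration features, and this changes the rate.

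Expanding an inverse density around a pilot estimate, and keeping only the products of scales whose variance is affordable, are ideas from the theory of higher-order influence functions \cite{R08,R17}. Undersmoothing on separate folds appears in \cite{NR}. That the smoothness of the feature density can affect rates is discussed in \cite{R08,R17}, and was recently shown for conditional treatment effects in \cite{HL}. What is specific to our upper bound is the rule deciding which scale in each product carries the outcome.

Our lower bound combines mixtures over cells \cite{R09}, moment matching for a reciprocal \cite{WY,ZBHK}, and $\chi^2$ inequalities between bias and variance \cite{BL,DSH}. The new ingredients are a prior on two scales that depends on the batch, and a reduction that covers arbitrary prediction sets.

\subsection{Notations}

We write $\leb$ for Lebesgue measure, $\gb=\gamma/d$ and $\bb=\beta/d$. The norm $\|g\|_{C^\gamma}$ is the largest of the sup-norms of the partial derivatives of order less than $\gamma$ and the H\"older seminorms, with exponent $\gamma-\lceil\gamma\rceil+1$, of those of order $\lceil\gamma\rceil-1$. The constants $c,C,n_0$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $(\alpha,\beta,\gamma,d,H)$. To clip a number to an interval is to replace it by the nearest point of that interval.

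\section{Main results}

\subsection{Inferential target and the rate}

For a batch $\mathbf x=(x_1,\dots,x_m)$ of test features, let
\[
G(t)=\frac1m\sum_{j=1}^mF_t(x_j),\qquad t^*(\mathbf x)=G^{-1}(1-\alpha).
\]
Thus $t^*(\mathbf x)$ is the smallest common threshold with which an oracle attains \eqref{eq:target}. A procedure maps the calibration data, the batch and independent randomness measurably to arbitrary sets $\ch_1,\dots,\ch_m\subset\R$.

\begin{definition}[Validity and excess size]
A procedure is \emph{valid} on a class of laws if it satisfies \eqref{eq:target} under each of them. Its \emph{excess size} under a law $P$ is
\[
\Ex_P=\E\Big[\frac1m\sum_{j=1}^m\big\{\leb(\ch_j)-\Lambda_{t^*}(X_{n+j})\big\}\Big],\qquad t^*=t^*(X_{n+1},\dots,X_{n+m}).
\]
\end{definition}

Let $\theta_1=\gamma/d$. When $\beta<\gamma$, let $\theta_k=\gb\,\{\gamma+(k-2)\beta\}/(k\gamma-\beta)$ for every integer $k\ge2$. Define
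\begin{equation}\label{eq:rate}
\Delta_k=(mn^k)^{-\theta_k/(1+\theta_k)},\qquad
\Delta=\max\{\Delta_k:\ k=1\text{ or }2\le k<\gamma/\beta\}.
\end{equation}

The first term has a simple explanation. Validity forces us to raise the nominal level by the worst-case bias of our estimate of $G$. Noise costs only its variance, since coverage and size are both expectations. Neighborhoods of volume $v$ give bias $v^{\gb}$ and contain about $nmv$ calibration--test pairs. Balancing $v^{\gb}$ with $1/(nmv)$ gives $\Delta_1=(nm)^{-\gamma/(\gamma+d)}$.

The other terms involve a coarse volume $v_c$ and a fine volume $v_f$.

\begin{lemma}[The two scales]\label{lem:rate}
Let $\beta<\gamma$ and $n,k\ge2$. Put $v_f=\Delta_k^{1/(\gb+(k-2)\bb)}$ and $v_c=v_f^{1-\beta/\gamma}$. Then
\begin{equation}\label{eq:scales}
\Delta_k=v_c^{\gb}\,v_f^{(k-1)\bb}=\frac1{m\,(nv_c)(nv_f)^{k-1}}.
\end{equation}
If $\Delta_k>\Delta_{k-1}$, then $v_f<v_c<1/n$ and $k<\gamma/\beta$.
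\end{lemma}

The denominator in \eqref{eq:scales} counts the test points that have $k-1$ calibration points in their fine neighborhood and one more in their coarse neighborhood. The lemma shows that $\Delta_k\le\Delta$ for all $k$ when $\beta<\gamma$. Applied to the smallest maximizer in \eqref{eq:rate}, it also gives
\begin{equation}\label{eq:dichotomy}
\text{either}\quad\Delta=\Delta_1,\qquad\text{or}\quad 1/m<\Delta<n^{-(\gamma+\beta)/d}.
\end{equation}

\subsubsection{Overview}
We first explain why two natural approaches fall short. We then construct an estimator of $F_t(x)$ with bias of order $\Delta+1/n$ and variance of order $m\Delta$, and turn it into valid prediction sets. Finally, we show that the result cannot be improved. Proofs are in the Appendix.

\subsection{Two natural approaches and their limits}

For all lower bounds we take $s(x,y)=|y|$ and $H\ge H_0$, where $H_0$ depends only on $\alpha$. Let $\mathcal P_0\subset\mathcal P$ consist of the laws with $P_{X\mid A=0}=P_{X\mid A=1}$. Let $P^\circ\in\mathcal P_0$ be the law under which $X$ is uniform and $Y$ is independent of $X$, with Laplace density
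\[
p_0(y)=\tfrac\lambda2e^{-\lambda|y|},\qquad\lambda=2\log(1/\alpha).
\]

\begin{proposition}\label{prop:naive}
Let $s(x,y)=|y|$, $H\ge H_0$ and $n\ge n_0$, and consider a procedure that is valid on $\mathcal P_0$.
\begin{enumerate}
\item[(i)] If $\ch_j=\ch(X_{n+j})$ for a map $\ch$ built without the batch, then $\Ex_{P^\circ}\gtrsim n^{-\gamma/(\gamma+d)}$.
\item[(ii)] If \eqref{eq:target} holds on $\mathcal P_0$ conditionally on all of $X_1,\dots,X_{n+m}$, then $\Ex_{P^\circ}\gtrsim n^{-\gamma/d}$.
\end{enumerate}
\end{proposition}

The procedure of \cite{LDT} for discrete features has the stronger property in (ii). For continuous features, this property has a price. If $\gamma<d$ and $m\ge n^{\gamma/d+\epsilon}$ for a fixed $\epsilon>0$, then \eqref{eq:dichotomy} shows that $1/n+\Delta$ is smaller than $n^{-\gamma/d}$ by a power of $n$. To reach that rate, we must use the randomness of the calibration features.

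\subsection{Conditional inference by multiscale calibration}\label{sec:method}

In this section we assume that
\begin{equation}\label{eq:cond}
(\gamma-1)(d-\gamma)\le2d\beta\qquad\text{or}\qquad m\le n^{\gamma/d}.
\end{equation}
The first inequality holds whenever $\gamma\le1$, $\gamma\ge d$, or $\beta\ge(\gamma-1)/2$. If $\beta>\gamma/2$, we replace $\beta$ by $\gamma/2$ in the construction. This preserves $\Delta$ and \eqref{eq:cond}, and $\|f\|_{C^{\gamma/2}}\lesssim1$. Hence we may assume $\beta<\gamma$.

\subsubsection{Local moments}

Fix $x\in[0,1]^d$ and $t\in[0,1]$. After reflecting coordinates if necessary, the cube $x+h[0,1]^d$ lies in $[0,1]^d$ for all $h\le1/2$. Define the volumes and bandwidths
\[
v_0=\max\{1/n,\ (nm)^{-1/(1+\gb)}\},\qquad v_j=2^{-j}v_0,\qquad h_j=v_j^{1/d}.
\]
A \emph{moment of level $j$} is a number of the form
\[
\int_{[0,1]^d}\omega(u)f(x+h_ju)\,du\qquad\text{or}\qquad\int_{[0,1]^d}\omega(u)(F_tf)(x+h_ju)\,du,
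\]
where $\omega$ is a fixed polynomial. Given a calibration sample of Poisson size with mean $n'\asymp n$, the second moment has the unbiased estimator
\begin{equation}\label{eq:linear}
\frac1{n'v_j}\sum_{i:\,X_i\in x+h_j[0,1]^d}\omega\Big(\frac{X_i-x}{h_j}\Big)\one{s(X_i,Y_i)\le t}.
\end{equation}
For the first, omit the indicator. These estimators have mean $O(1)$ and variance $O(1/(nv_j))$.

Choose polynomials $K_\mu$ with $\int_{[0,1]^d}K_\mu(u)u^\nu du=\one{\mu=\nu}$ for all multi-indices $\mu,\nu$ of order at most $\lceil\gamma\rceil+\lceil\beta\rceil$. For $|\mu|,|\nu|<\gamma$, let
\[
\Gamma_{\mu\nu}=\int K_\mu(u)u^\nu f(x+h_0u)\,du,\qquad g_\mu=\int K_\mu(u)(F_tf)(x+h_0u)\,du.
\]
The local polynomial approximation to $F_t$ at level $0$ is $\Pi(x+h_0u)=\sum_\mu(\Gamma^{-1}g)_\mu u^\mu$. At finer levels we use
\[
f_j=\int K_0(u)f(x+h_ju)\,du,\qquad r_j=\int K_0(u)\{(F_t-\Pi)f\}(x+h_ju)\,du.
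\]
Let $\rho=F_t(x)-\Pi(x)$. We will see that $r_j=\rho f_j+O(v_j^{\gb})$ at all levels that we use. We would like to estimate $r_j/f_j$, but a small cube usually contains no data, so we cannot divide.

\subsubsection{A multiscale identity}

Suppose first that $m>n^{\gb}$, so that $v_0=1/n$. The idea is to write $1$ as a sum of products that each contain a factor $f_j$. Replacing this factor by $r_j$ then gives approximately $\rho$.

Let $y_j=(f_{j-1}-f_j)/f_0$. A \emph{word} is a finite sequence $J=(j_1,\dots,j_l)$ of positive integers. Write $y_J=y_{j_1}\cdots y_{j_l}$, with $y_\emptyset=1$. For every $i\ge0$,
\begin{equation}\label{eq:step}
y_J=y_J\frac{f_i}{f_0}+\sum_{j=1}^iy_{(J,j)}.
\end{equation}
The order of magnitude of $y_J$, and the variance it contributes to a batch average, are measured by
\[
a(J)=\prod_{r=1}^lv_{j_r}^{\bb},\qquad w(J)=\frac{2^{j_1+\dots+j_l}}m.
\]

There are two ways to treat a word. We can \emph{expand} it by \eqref{eq:step}, and let the new factor $f_i$ carry the outcome. The level that balances bias and variance, and the resulting price, are
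\[
i(J)=\min\{i\ge0:\ a(J)v_i^{\gb}\le2^iw(J)\},\qquad p(J)=\big\{a(J)\,(w(J)/n)^{\gb}\big\}^{1/(1+\gb)}.
\]
Alternatively, if $J\ne\emptyset$, we can \emph{stop}, and let the factor with the largest level $j^*=\max_rj_r$ carry the outcome. This uses no further data point, and has bias of order
\[
b(J)=a(J)\,v_{j^*}^{\gb-\bb}.
\]

Start by expanding the empty word at level $i(\emptyset)$. Stop each new word $J$ if $b(J)\le p(J)$, and otherwise expand it at level $i(J)$. We will show that the resulting tree has bounded depth. With $\mathcal O$ the set of expanded words and $\mathcal S$ the set of stopped words, we obtain
\begin{equation}\label{eq:identity}
1=\sum_{J\in\mathcal O}y_J\frac{f_{i(J)}}{f_0}+\sum_{J\in\mathcal S}y_{J^-}\frac{f_{j^*-1}-f_{j^*}}{f_0},
\end{equation}
where $J^-$ is $J$ with one copy of $j^*$ removed. Our approximation to $F_t(x)$ is
\begin{equation}\label{eq:T}
T_t(x)=\Pi(x)+\sum_{J\in\mathcal O}y_J\frac{r_{i(J)}}{f_0}+\sum_{J\in\mathcal S}y_{J^-}\frac{r_{j^*-1}-r_{j^*}}{f_0}.
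\end{equation}
If $m\le n^{\gb}$, no correction is needed and we put $T_t(x)=\Pi(x)$.

\subsubsection{Estimation}

Take a sufficiently large constant number of disjoint folds of the calibration data. Their sizes are independent Poisson variables with a common mean $n'$ and total mean $n/2$. In the analysis we draw the folds from an infinite i.i.d.\ sequence, so that they are independent Poisson processes. Algorithm~\ref{alg} handles the event that more than $n$ points are needed.

On one fold, compute a pilot estimate $\hat f(x)$: count the points in $x+h[0,1]^d$ with $h=n^{-1/(2d)}$, divide by $n'h^d$, and clip to $[1/H,H]$. In $T_t(x)$, replace $\Gamma^{-1}$ and $1/f_0$ by
\begin{equation}\label{eq:neumann}
\frac1{\hat f(x)}\sum_{r=0}^{R-1}\Big(I-\frac\Gamma{\hat f(x)}\Big)^r
\qquad\text{and}\qquad
\frac1{\hat f(x)}\sum_{r=0}^{R-1}\Big(1-\frac{f_0}{\hat f(x)}\Big)^r,
\end{equation}
where $R$ is a large constant. Given $\hat f$, the result is a polynomial of bounded degree in the moments. Estimate each monomial by the product of the estimators \eqref{eq:linear}, using a different fold for each factor. Different monomials may share folds. Call the result $\widehat F_t(x)$, and let $c_0=\min(\beta,1)/(8d)$.

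\begin{lemma}[Small bias at large variance]\label{lem:est}
Assume (A1), (A2), \eqref{eq:cond} and $n\ge n_0$. For all $x$ and $t\in[0,1]$, on the event $|\hat f(x)-f(x)|\le n^{-c_0}$,
\[
\big|\E[\widehat F_t(x)\mid\hat f]-F_t(x)\big|\lesssim\Delta+\frac1n,\qquad
\operatorname{Var}\big(\widehat F_t(x)\mid\hat f\big)\lesssim m\Delta.
\]
This event has probability at least $1-n^{-2}$. Given $\hat f$, the variables $\widehat F_t(x)$ and $\widehat F_t(x')$ are independent if $\|x-x'\|_\infty>2h_0$.
\end{lemma}

\subsubsection{Feature-conditional coverage control}

The average of $\widehat F_t$ over the batch estimates $G(t)$. It need not be monotone in $t$, so we invert it roughly and then apply two Newton steps on fresh folds. The constant $C_*$ below is fixed in the proof.

\begin{algo}[Multiscale batch calibration]\label{alg}\

\noindent\textbf{Input:} Calibration data, batch $\mathbf x$, score $s$, and the constants $\alpha,\beta,\gamma,H$.

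\noindent\textbf{Step 1:} Compute
\[
\eta=\frac1n+\frac\Delta m\,\#\{(j,j'):\|x_j-x_{j'}\|_\infty\le2h_0\},\qquad u=1-\alpha+C_*\eta.
\]
If $n<n_0$, or $C_*\eta+\eta^{1/4}>1/(2H)$, or the folds need more than $n$ points, set $\hat t=1$ and skip Steps 2--4.

\noindent\textbf{Step 2:} Using one pilot $\hat f$ and otherwise disjoint folds, compute seven copies $\widehat G_1,\dots,\widehat G_7$ of $t\mapsto m^{-1}\sum_j\widehat F_t(x_j)$.

\noindent\textbf{Step 3:} Let $\bar G$ be the pointwise median of $\widehat G_1,\dots,\widehat G_5$, and let $\widehat Q(z)=\int_0^1\one{\bar G(t)\le z}\,dt$. Put $t_0=\widehat Q(u)$. Let $\widehat D$ be $\eta^{-1/4}\{\widehat Q(u+\eta^{1/4})-\widehat Q(u)\}$, clipped to $[1/H,H]$.

\noindent\textbf{Step 4:} For $i=0,1$, let $t_{i+1}$ be $t_i+\widehat D\{u-\widehat G_{6+i}(t_i)\}$, clipped to $[0,1]$. Set $\hat t=t_2$.

\noindent\textbf{Return:} $\ch_j=\{y:s(x_j,y)\le\hat t\}$ for $j=1,\dots,m$.
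\end{algo}

\begin{theorem}[Coverage and size]\label{thm:upper}
Let $m\le n$ and assume \eqref{eq:cond}. Under (A1)--(A3), for every batch $\mathbf x$, Algorithm~\ref{alg} satisfies
\[
\E\,G(\hat t)\ge1-\alpha,\qquad
\E\Big[\frac1m\sum_{j=1}^m\{\Lambda_{\hat t}(x_j)-\Lambda_{t^*(\mathbf x)}(x_j)\}\Big]\lesssim\eta,
\]
where the expectations are over the calibration data and the fold sizes. In particular, it satisfies \eqref{eq:target} for every distribution of the test features. Moreover,
\[
\sup_{P\in\mathcal P}\Ex_P\lesssim\frac1n+\Delta.
\]
\end{theorem}

\subsection{Optimality of multiscale calibration}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\beta,\gamma>0$, $s(x,y)=|y|$, $H\ge H_0$, $n\ge n_0$ and $m\le n$. Every procedure that is valid on $\mathcal P_0$ satisfies
\[
\Ex_{P^\circ}\gtrsim\frac1n+\Delta_1,\qquad\sup_{P\in\mathcal P_0}\Ex_P\gtrsim\frac1n+\Delta.
\]
\end{theorem}

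Combining the two theorems gives the minimax rate.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm:lower} and condition \eqref{eq:cond},
\[
\inf_{\text{valid on }\mathcal P}\ \sup_{P\in\mathcal P}\Ex_P\ \asymp\ \inf_{\text{valid on }\mathcal P_0}\ \sup_{P\in\mathcal P_0}\Ex_P\ \asymp\ \frac1n+\Delta.
\]
\end{corollary}

Here is the idea behind the term $\Delta_k$. We perturb the joint density of $(X,Y)$ in two ways. A perturbation of size $b$ on coarse cells changes the outcomes, and one of size $a$ on fine cells changes the feature density. The conditional law is a ratio, so it contains a term of order $ba^{k-1}$. We correlate the perturbations so that this term lowers coverage at the test points. The joint density, however, is linear in the perturbations. Detecting the correlation therefore takes $k-1$ calibration points in a fine cell and one more in the coarse cell around it.

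Table~\ref{tab} gives an example. The number of regimes is not bounded. Indeed, for $m=n$ and $\beta\to0$, the exponent of $1/n$ in $\Delta_k$ tends to $(k+1)\gamma/(\gamma+kd)$. If $\gamma<d$, this limit decreases strictly in $k$, so the maximizing $k$ tends to infinity.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
Setting & Maximizing $k$ & Exponent $e$\\
\hline
$m=1$ & 1 & $1/11\approx0.091$\\
$m=n$, valid given all $n+m$ features & -- & at most $0.1$\\
$m=n$, $\beta=0.1$ & 3 & $44/301\approx0.146$\\
$m=n$, $\beta=0.3$ & 2 & $1/6\approx0.167$\\
$m=n$, $\beta\ge0.45$ & 1 & $2/11\approx0.182$\\
\hline
\end{tabular}
\caption{Minimax excess size $n^{-e}$ for $d=10$ and $\gamma=1$.}\label{tab}
\end{table}

\subsection{Use case: individual treatment effects}

Consider an unconfounded study with $n$ treated units and $m\le n$ controls. The outcomes $Y(1)$ of the controls are missing at random. Suppose that our model holds for $Y(1)$, and that \eqref{eq:cond} holds. Apply Algorithm~\ref{alg} with the treated units as calibration data, and shift each set by the observed $Y(0)$, as in \cite{LDT}. Shifting changes neither the sizes nor the coverage events. The new sets therefore cover an expected fraction at least $1-\alpha$ of the controls' treatment effects, given the exact features of all controls. No model for treatment assignment is fitted.

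\section{Discussion}

We determined the cost of feature-conditional coverage for a batch of missing outcomes, in a H\"older model with $m\le n$ and under condition \eqref{eq:cond}. The cost can be much smaller than for a single outcome, and its order does not depend on whether the propensity score is known.

The guarantee is not distribution-free, and the procedure uses the smoothness constants. Dependence on $\gamma$ is unavoidable: by Theorem~\ref{thm:lower}, a valid procedure pays $\Delta_1$ even when the outcome is independent of the features. We have not optimized constants or run experiments. The procedure uses many folds, and its purpose is to establish the rate.

Two cases remain open. When \eqref{eq:cond} fails, the lower bound still holds, but we do not have a matching procedure. The obstacle is that derivatives of $F_t$ interact with the density at the finest scales. When $m$ is much larger than $n$, the neighborhoods of the test points overlap heavily, and the test features may carry useful information about $f$. The propensity score could then matter again.

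\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:rate}}

Let $q=\beta/\gamma\in(0,1)$. For every $k\ge1$,
\[
\frac1{\theta_k}=\frac{k-q}{\gb\,(1+(k-2)q)},\qquad mn^k\Delta_k^{1+1/\theta_k}=1.
\]
By definition, $v_c^{\gb}v_f^{(k-1)\bb}=v_f^{\gb+(k-2)\bb}=\Delta_k$ and $v_cv_f^{k-1}=v_f^{k-q}=\Delta_k^{1/\theta_k}$. This proves \eqref{eq:scales}. Also $v_f<v_c$, since $v_f<1$.

If $\Delta_k>\Delta_{k-1}$, then $mn^{k-1}\Delta_k^{1+1/\theta_{k-1}}>1$, and so $n\Delta_k^{1/\theta_k-1/\theta_{k-1}}<1$. Since $1+(k-3)q\ge1-q$,
\[
\frac1{\theta_k}-\frac1{\theta_{k-1}}=\frac{(1-q)^2}{\gb\,(1+(k-2)q)(1+(k-3)q)}\le\frac{1-q}{\gb\,(1+(k-2)q)}.
\]
Raising $\Delta_k<1$ to the power on the right gives $v_c$. Hence $nv_c<1$, and then $nv_f=nv_c^{1/(1-q)}<n^{-q/(1-q)}$. By \eqref{eq:scales} and $m\le n$,
\[
1=m\Delta_k(nv_c)(nv_f)^{k-1}<n^{1-(k-1)q/(1-q)}.
\]
Thus $(k-1)q<1-q$, that is, $k<\gamma/\beta$. \qed

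\subsection{Proof of Lemma~\ref{lem:est}}

\paragraph{Step 1: local approximation.}
We have $\|\Gamma-f(x)I\|\lesssim h_0^{\min(\beta,1)}$ and $v_0\le n^{-1/(1+\gb)}$. Hence $\Gamma^{-1}$ and $1/f_0=1/\Gamma_{00}$ are bounded for $n\ge n_0$. Let $\vartheta_\mu=h_0^{|\mu|}\partial^\mu F_t(x)/\mu!$. Taylor's theorem gives $g=\Gamma\vartheta+O(h_0^\gamma)$, so
\begin{equation}\label{eq:lp}
\Gamma^{-1}g-\vartheta=O(h_0^\gamma).
\end{equation}
If $m\le n^{\gb}$, this already gives $|T_t(x)-F_t(x)|\lesssim v_0^{\gb}=\Delta_1$.

In the rest of Steps 1--3, let $m>n^{\gb}$. Then $v_0=1/n$ and $i(\emptyset)\ge1$. Since $a(J)\le1$ and $w(J)\ge1/m$, every level in the tree is at most $i=i(\emptyset)$. By minimality of $i$, we have $v_{i-1}^{\gb}>1/(mnv_{i-1})$. Thus every level $j$ that we use satisfies
\begin{equation}\label{eq:finest}
v_j\gtrsim(nm)^{-1/(1+\gb)}\ge n^{-2d/(d+\gamma)}.
\end{equation}

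The kernel $K_0$ integrates to one and annihilates all nonconstant monomials of degree at most $\lceil\gamma\rceil+\lceil\beta\rceil$. Expanding $f$ at $x$, we obtain
\[
f_j=f(x)+O(h_j^\beta),\qquad\int K_0(u)u^\mu f(x+h_ju)\,du=O(h_j^\beta)\quad\text{for }1\le|\mu|<\gamma.
\]
In particular, $|y_j|\lesssim v_j^{\bb}$. By \eqref{eq:lp}, there are coefficients $c_\mu=O(h_0^\gamma)$ such that
\[
(F_t-\Pi)(x+h_ju)=\rho+\sum_{1\le|\mu|<\gamma}c_\mu(h_j/h_0)^{|\mu|}u^\mu+O(h_j^\gamma).
\]
Therefore $|r_j-\rho f_j|\lesssim h_j^\gamma+\one{\gamma>1}\,h_0^{\gamma-1}h_j^{1+\beta}$. If $\gamma\le1+\beta$, the last term is at most $h_j^\gamma$. Otherwise, it is $O(h_j^\gamma)$ provided that $v_j^{\gamma-1-\beta}\gtrsim n^{-(\gamma-1)}$. By \eqref{eq:finest}, this holds if $2d(\gamma-1-\beta)\le(\gamma-1)(d+\gamma)$, which is the first inequality in \eqref{eq:cond}. We conclude that
\begin{equation}\label{eq:rj}
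|r_j-\rho f_j|\lesssim v_j^{\gb}.
\end{equation}

\paragraph{Step 2: summing over the tree.}
A word $J$ of length $l$ has children only if $i(J)\ge1$. In that case $n^{-l\bb}\ge a(J)>w(J)\ge1/n$, so $l<1/\bb$. Hence the tree has bounded depth. By \eqref{eq:finest}, it has $O(\log^Cn)$ words.

We claim that for each fixed $l\ge1$,
\begin{equation}\label{eq:sum}
\sum_{J\text{ of length }l}\min\{b(J),p(J)\}^{1/2}\lesssim\Delta_{l+1}^{1/2}\le\Delta^{1/2}.
\end{equation}
Let $k=l+1$, take $v_f$ from Lemma~\ref{lem:rate}, and put $z_r=\log_2(v_f/v_{j_r})$. Since $w(J)=(mn^l\prod_rv_{j_r})^{-1}$, we have
\[
p(J)^{1+\gb}=(mn^k)^{-\gb}\prod_rv_{j_r}^{\bb-\gb}.
\]
Using \eqref{eq:scales} and $\Delta_k=v_f^{\gb+(l-1)\bb}$, we find
\[
\log_2\frac{b(J)}{\Delta_k}=-\bb\sum_rz_r-(\gb-\bb)\max_rz_r,\qquad
\log_2\frac{p(J)}{\Delta_k}=\frac{\gb-\bb}{1+\gb}\sum_rz_r.
\]
The minimum of these two expressions is a continuous, positively homogeneous function of $z\in\R^l$. It is negative for $z\ne0$: the second expression is negative if $\sum_rz_r<0$, and the first is negative otherwise. So the minimum is at most $-c\|z\|_1$. Since $z$ ranges over a subset of a translate of $\mathbb Z^l$, the claim follows.

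Now let $J\in\mathcal O$ have $i=i(J)\ge1$. By minimality, $2^{i-1}w(J)<a(J)(2^{i-1}n)^{-\gb}$. Multiplying by $(2^{i-1}w(J))^{\gb}$ gives $2^iw(J)<2p(J)$. The children of $J$ therefore satisfy
\[
\sum_{j=1}^iw((J,j))^{1/2}\lesssim(2^iw(J))^{1/2}\lesssim p(J)^{1/2}.
\]
Every stopped word, and every expanded word with $i(J)=0$, is such a child. Moreover, $p(\emptyset)=\Delta_1$, and $p(J)<b(J)$ for the other words in $\mathcal O$, while $b(J)\le p(J)$ on $\mathcal S$. Thus \eqref{eq:sum} yields
\begin{equation}\label{eq:budget}
\sum_{J\in\mathcal O}\big(2^{i(J)}w(J)\big)^{1/2}+\sum_{J\in\mathcal S}\big\{w(J)^{1/2}+b(J)^{1/2}\big\}\lesssim\Delta^{1/2}.
\end{equation}

\paragraph{Step 3: the approximation error.}
Multiply \eqref{eq:identity} by $\rho$, add $\Pi(x)$, and subtract the result from \eqref{eq:T}. By \eqref{eq:rj}, the definition of $i(J)$, and \eqref{eq:budget},
\[
|T_t(x)-F_t(x)|\lesssim\sum_{J\in\mathcal O}a(J)v_{i(J)}^{\gb}+\sum_{J\in\mathcal S}b(J)\le\sum_{J\in\mathcal O}2^{i(J)}w(J)+\sum_{J\in\mathcal S}b(J)\lesssim\Delta.
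\]

\paragraph{Step 4: the estimator.}
Before clipping, the pilot has bias $O(n^{-4c_0})$, and is a multiple of a Poisson count with mean of order $\sqrt n$. Since $c_0\le1/8$, the Chernoff bound gives $\PP\{|\hat f(x)-f(x)|>n^{-c_0}\}\le2e^{-cn^{1/4}}\le n^{-2}$ for $n\ge n_0$.

Outside this event, $\|I-\Gamma/\hat f(x)\|$ and $|1-f_0/\hat f(x)|$ are $O(n^{-c})$. For a large constant $R$, the sums \eqref{eq:neumann} are within $O(n^{-2})$ of $\Gamma^{-1}$ and $1/f_0$. All moments are bounded, so the replacement changes $T_t(x)$ by $O(n^{-2}\log^Cn)=O(1/n)$. Given $\hat f$, the resulting polynomial is estimated without bias. This proves the bias bound.

After the replacement, each term of $T_t(x)$ is a sum of boundedly many monomials, with bounded coefficients and degrees. If $m\le n^{\gb}$, each factor is estimated with bounded mean and with variance $O(1/(nv_0))=O(1)$. A product of boundedly many independent such factors has variance $O(1/(nv_0))$, and $1/(nv_0)=m\Delta_1$.

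If $m>n^{\gb}$, the estimator of a moment of level $j$ has mean square $O(2^j)$. The estimated terms of \eqref{eq:T} thus have mean square $O(1)$ for $\Pi(x)$, $O(m2^{i(J)}w(J))$ for $J\in\mathcal O$, and $O(mw(J))$ for $J\in\mathcal S$. Here $1\le m\Delta_1$, so Minkowski's inequality and \eqref{eq:budget} give the variance bound.

Finally, given $\hat f$, the estimator $\widehat F_t(x)$ uses only points within distance $h_0$ of $x$. Poisson processes are independent on disjoint sets, which proves the last claim. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix the batch. The threshold $\hat t=1$ has coverage at least $1-\alpha$ and excess size $O(1)$, by (A3). If one of the first two conditions in Step 1 holds, then $\eta\gtrsim1$, and both claims for this batch follow. The third condition has probability at most $e^{-cn}$. On that event the algorithm uses a threshold at least as large as the one it would compute from an infinite sample. It therefore suffices to analyze Steps 2--4 with independent Poisson folds, assuming $n\ge n_0$ and $C_*\eta+\eta^{1/4}\le1/(2H)$. Up to \eqref{eq:newton}, no constant depends on $C_*$.

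With probability at least $1-1/n$, the event in Lemma~\ref{lem:est} holds at every $x_j$. Condition on a pilot with this property. The count in the definition of $\eta$ is at least $m$, so $\Delta+1/n\le\eta\le1$. By Lemma~\ref{lem:est}, the copies $\widehat G_i$ are independent, and for every $t\in[0,1]$,
\begin{equation}\label{eq:G}
|\E\widehat G_i(t)-G(t)|\lesssim\eta,\qquad\E\{\widehat G_i(t)-G(t)\}^2\lesssim\eta.
\end{equation}

Let $Q=G^{-1}$ on $[G(0),G(1)]$. By (A3), $Q'$ is Lipschitz and takes values in $[1/H,H]$. The levels $u$ and $u+\eta^{1/4}$ lie in the domain of $Q$, and $t_u=Q(u)$ is at distance at least $1/(2H^2)$ from $0$ and $1$.

The median errs by at least $\epsilon$ only if three copies do. Hence $\PP\{|\bar G(t)-G(t)|\ge\epsilon\}\lesssim(\eta/\epsilon^2)^3$. For $z$ in the domain of $Q$,
\[
|\widehat Q(z)-Q(z)|\le\int_0^1\one{|\bar G(t)-G(t)|\ge|t-Q(z)|/H}\,dt.
\]
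By Minkowski's inequality,
\[
\|\widehat Q(z)-Q(z)\|_{L^4}\lesssim\int_\R\min\{1,(\sqrt\eta/|t|)^{3/2}\}\,dt\lesssim\sqrt\eta.
\]
Put $e_i=t_i-t_u$ and $\kappa=1-\widehat DG'(t_u)$. It follows that $\|e_0\|_{L^4}\lesssim\eta^{1/2}$ and $\|\kappa\|_{L^4}\lesssim\eta^{1/4}$. Also, $\kappa$ is bounded.

Before clipping, the error after a Newton step is
\[
e_i'=\kappa e_i+O(e_i^2)-\widehat D\{\widehat G_{6+i}(t_i)-G(t_i)\}.
\]
Clipping acts only if $|e_i'|\ge1/(2H^2)$. Thus $|e_{i+1}|\le|e_i'|$ and $|e_{i+1}-e_i'|\lesssim(e_i')^2$. Since $\widehat G_{6+i}$ is independent of $(t_i,\widehat D)$ and $|e_i|\le1$, \eqref{eq:G} gives $\E e_i^2\lesssim\eta$ for $i=0,1,2$. With $\mathcal F$ generated by the first five copies, it also gives
\[
\E[e_{i+1}\mid\mathcal F]=\kappa\,\E[e_i\mid\mathcal F]+O\big(\E[e_i^2\mid\mathcal F]+\eta\big).
\]
Apply this twice, and use $\E[\kappa^2|e_0|]\le\|\kappa\|_{L^4}^2\|e_0\|_{L^2}\lesssim\eta$. We obtain
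\begin{equation}\label{eq:newton}
|\E\hat t-t_u|+\E(\hat t-t_u)^2\lesssim\eta.
\end{equation}

By Taylor's theorem, $\E G(\hat t)\ge u-C_1\eta$, where $C_1$ does not depend on $C_*$. Removing the conditioning on the pilot loses at most $1/n\le\eta$. The choice $C_*=C_1+1$ therefore gives $\E G(\hat t)\ge1-\alpha$. The left side of \eqref{eq:target} equals $\E G(\hat t)$, because the test points are independent of the calibration data.

The size bound for the batch follows in the same way from \eqref{eq:newton}, the regularity of $\Lambda_t$ in (A3), and $0\le t_u-t^*(\mathbf x)\le HC_*\eta$.

Finally, (A4) gives $\E\eta\lesssim1/n+\Delta(1+mv_0)$. If $m>n^{\gb}$, then $mv_0=m/n\le1$. If $m\le n^{\gb}$, then $\Delta=\Delta_1$ by \eqref{eq:dichotomy}, and $\Delta_1mv_0=1/n$. In both cases $\E\eta\lesssim1/n+\Delta$. \qed

\subsection{A reduction to two priors}

Fix a smooth even function $\psi$, supported in $\{|y|\le1/4\}\cup\{3/4\le|y|\le1\}$, with $\int\psi=0$ and $\int_{-1/4}^{1/4}\psi=1$. We consider laws under which all features have the same density $f$, and
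\begin{equation}\label{eq:family}
p(y\mid x)=p_0(y)+\delta(x)\psi(y),\qquad\|\delta\|_{C^\gamma}\le c_1,\qquad\|f-1\|_{C^\beta}\le1/4.
\end{equation}
Here $c_1$ is a small constant. These laws have $F_0=0$, $F_1=1-\alpha^2$ and $\Lambda_t=2t$. They belong to $\mathcal P_0$ once $H\ge H_0(\alpha)$. Write $\bar\delta=m^{-1}\sum_j\delta(X_{n+j})$.

Take a finite family of such laws and a prior $\pi_0$ on it. Let $\E_0$ refer to drawing a law from $\pi_0$, and then drawing the data from this law. For each batch $\mathbf x$, let $\pi_1(\cdot\mid\mathbf x)$ be another prior on the family. Let $\E_1$ refer to drawing $\mathbf x$ from its marginal under $\E_0$, then a law from $\pi_1(\cdot\mid\mathbf x)$, and then the calibration sample from this law.

\begin{lemma}\label{lem:priors}
Suppose that $\E_0\bar\delta=0$ and $\E_1\bar\delta\le-D<0$. Suppose that, given any batch, the $\chi^2$-divergence of the law of the calibration sample under $\E_1$ from its law under $\E_0$ is at most $\chi^2$. Then every procedure that is valid on the family satisfies
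\[
\int\Ex_P\,d\pi_0(P)\ge c\min\{D,D^2/\chi^2\}-C\,\E_0\bar\delta^2.
\]
\end{lemma}

\begin{proof}
We may assume that the left side is finite. Let $I=[-1/2,1/2]$ and $\ell=p_0(1/2)$, so that $\int_Ip_0=1-\alpha$. For a set $B\subset\R$, define
\[
\tau(B)=\int_Bp_0-(1-\alpha),\qquad
\varrho(B)=\int_{B\triangle I}|p_0-\ell|=\ell\{\leb(B)-1\}-\tau(B).
\]
For $0<\epsilon\le1$, we have $|p_0-\ell|\gtrsim\epsilon$ outside the $\epsilon$-neighborhoods of $\pm1/2$. Hence $|\tau(B)|\lesssim\epsilon+\varrho(B)/\epsilon$. Also $|p_0-\ell|\gtrsim1$ on the support of $\psi$, and $\int_I\psi=1$. It follows that
\begin{equation}\label{eq:sets}
\tau(B)^2+\Big|\int_B\psi-1\Big|\lesssim\min\{\varrho(B),1\}.
\end{equation}

Consider the statistics $U=m^{-1}\sum_j\tau(\ch_j)$ and $Z=m^{-1}\sum_j\min\{\varrho(\ch_j),1\}$. They depend only on the output of the procedure. By \eqref{eq:sets}, we have $U^2+Z^2\lesssim Z$. If $c_1$ is small, \eqref{eq:sets} also gives
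\[
\frac1m\sum_j\int_{\ch_j}p(y\mid x_j)\,dy-(1-\alpha)\le U+\bar\delta+Z/2.
\]
The family is finite and its feature densities are positive. So, for Lebesgue-almost every batch, the coverage guarantee holds under all of its laws at once. Therefore
\begin{equation}\label{eq:valid}
\E_i[U+\bar\delta+Z/2]\ge0,\qquad i=0,1.
\end{equation}

For $t\in[1/4,3/4]$, we have $G(t)=1-e^{-\lambda t}+\bar\delta$. The oracle length is thus $2t^*=1-\bar\delta/\ell+O(\bar\delta^2)$. Using the formula for $\varrho$ and $\E_0\bar\delta=0$, we obtain
\[
\E_0[U+Z]\le\varepsilon:=\ell\int\Ex_P\,d\pi_0(P)+C\,\E_0\bar\delta^2.
\]
Together with \eqref{eq:valid} for $i=0$, this gives $0\le\E_0Z\le2\varepsilon$ and $\E_0[U+Z/2]\le\varepsilon$. The batch has the same law in both experiments, so the Cauchy--Schwarz inequality gives
\[
\E_1[U+Z/2]\le\E_0[U+Z/2]+\chi\,\{\E_0(U+Z/2)^2\}^{1/2}\le\varepsilon+C\chi\sqrt\varepsilon.
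\]
By \eqref{eq:valid} for $i=1$, the left side is at least $D$. Hence $\varepsilon\gtrsim\min\{D,D^2/\chi^2\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The \emph{core} of a cube is the concentric cube with half the side length. Fix smooth functions $\omega\ge0$ and $\varphi$, compactly supported in $(0,1)^d$ and equal to $1$ on its core, with $\int\varphi=0$. For a cube $B$, write $\omega_B$ and $\varphi_B$ for their translated and dilated copies on $B$. We use the following standard fact. If $h\le1$ and all derivatives of a function of order $r\le\lceil\gamma\rceil$ are bounded by $\epsilon h^{\gamma-r}$, then its $C^\gamma$ norm is $O(\epsilon)$.

\paragraph{The term $1/n$.}
Let $\pi_0$ be the point mass at $P^\circ$. Let the alternative have $f\equiv1$ and $\delta\equiv-c_1/n$. Then $D=c_1/n$, and the divergence is at most $(1+C/n^2)^n-1\lesssim1/n$. Lemma~\ref{lem:priors} gives $\Ex_{P^\circ}\gtrsim1/n$.

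\paragraph{The term $\Delta_1$.}
Keep the same $\pi_0$, and partition $[0,1]^d$ into dyadic cubes of volume $v\asymp(nm)^{-1/(1+\gb)}$. Given the batch, let the alternative have $f\equiv1$ and $\delta=-cv^{\gb}\sum_B\omega_B$, where the sum is over the cubes containing a test point. For small $c$ this satisfies \eqref{eq:family}. Each test point lies in a core with probability $2^{-d}$, so we may take $D\asymp v^{\gb}\asymp\Delta_1$. The divergence is at most $(1+Cmv^{1+2\gb})^n-1\lesssim\Delta_1$. Lemma~\ref{lem:priors} gives $\Ex_{P^\circ}\gtrsim\Delta_1$.

\paragraph{The remaining terms.}
Suppose that $\Delta>\Delta_1$, and let $k\ge2$ be the smallest maximizer in \eqref{eq:rate}. Lemma~\ref{lem:rate} gives volumes $v_f<v_c<1/n$. Round them down to volumes of dyadic cubes; then \eqref{eq:scales} holds up to constants. Partition $[0,1]^d$ into coarse cubes $B$ of volume $v_c$, and these into fine cubes $B'$ of volume $v_f$. Since $v_f/v_c\asymp v_f^{\beta/\gamma}\to0$, the core of a coarse cube is a union of fine cubes for $n\ge n_0$. For a small constant $c$, put
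\[
a=cv_f^{\bb},\qquad b=cv_c^{\gb}.
\]
Then $ab\asymp c^2v_f^{\gb}$ and $ba^{k-1}\asymp\Delta$.

\emph{The family.} For signs $z_B\in\{-1,1\}$ and numbers $u_{B'}\in\{0,1/k,\dots,(k-1)/k\}$, let
\[
f=1+a\sum_{B'}u_{B'}\varphi_{B'},\qquad W=b\sum_Bz_B\omega_B,\qquad\delta=W/f.
\]
Then $f$ is a density with $\|f-1\|_{C^\beta}=O(c)$, and it gives each cube its Lebesgue measure. Write $\delta=W+W(1/f-1)$. The first term has $C^\gamma$ norm $O(c)$. The derivatives of order $r$ of the second are $O(ab\,v_f^{-r/d})$, so its $C^\gamma$ norm is $O(c^2)$. Thus \eqref{eq:family} holds. The joint density of $(X,Y)$, relative to that under $P^\circ$, is
\begin{equation}\label{eq:joint}
1+a\sum_{B'}u_{B'}\varphi_{B'}(x)+b\sum_Bz_B\omega_B(x)\frac{\psi(y)}{p_0(y)}\ \in\ [1/2,3/2].
\end{equation}

\emph{The priors.} Under $\pi_0$, all $z_B$ and $u_{B'}$ are independent and uniform. The signs are independent of the batch and of $f$. Hence $\E_0\bar\delta=0$ and
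\begin{equation}\label{eq:delta2}
\E_0\bar\delta^2\lesssim b^2(1/m+v_c)\lesssim b^2/m\le b^2\Delta,
\end{equation}
where the last step uses \eqref{eq:dichotomy}.

Call a test point \emph{special} if it is the only test point in its coarse cube, and lies in the cores of both its coarse and its fine cube. Each test point is special with probability at least $\frac12\,4^{-d}(1-v_c)^{m-1}\gtrsim1$.

Under the posterior of $\pi_0$ given the batch, all parameters remain independent, and the signs remain uniform. Consider a special point, and let $z$ and $u$ be the parameters of its two cubes. The posterior $\tilde\pi$ of $u$ is proportional to $1+au$, so each of its $k$ masses is at least $1/(2k)$. Define $\zeta$ by
\[
\tilde\pi(l/k)\,\zeta(l/k)=-\frac{(-1)^l}{k2^k}\binom{k-1}l,\qquad l=0,\dots,k-1.
\]
Then $|\zeta|\le1$. A finite difference of order $k-1$ annihilates polynomials of lower degree, so
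\begin{equation}\label{eq:moments}
\sum_u\tilde\pi(u)\zeta(u)u^r=0,\qquad r=0,\dots,k-2.
\end{equation}
Let $\pi_1(\cdot\mid\mathbf x)$ be the posterior multiplied by one factor $1+z\zeta(u)$ for each special point. This is a probability measure, since the signs are uniform.

\emph{The loss of coverage.} At a test point that is not special, $\delta$ has mean zero under $\pi_1(\cdot\mid\mathbf x)$. At a special point, $\delta=bz/(1+au)$ has mean
\[
-\frac b{k2^k}\sum_{l=0}^{k-1}\binom{k-1}l\frac{(-1)^l}{1+al/k}
=-\frac b{k2^k}\cdot\frac{(k-1)!\,(a/k)^{k-1}}{\prod_{l=0}^{k-1}(1+al/k)}.
\]
Since $k<\gamma/\beta$ is bounded, we may take $D\asymp ba^{k-1}\asymp\Delta$.

\emph{The divergence.} Fix the batch. The $\chi^2$-divergence is nondecreasing in the sample size. A Poisson variable with mean $2n$ is at least $n$ with probability at least $1/2$. So, at the cost of a factor $2$, we may give the calibration sample this Poisson size. The data in different coarse cubes are then independent under both priors. Their laws differ only in the cubes of special points.

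Fix one such coarse cube. Let $N$ be the number of calibration points in it, and $N'$ the number in the fine cube of the special point. The law of $(N,N')$ does not depend on the parameters. Relative to $P^\circ$, the likelihood $L$ of the data in the cube is a product of $N$ factors \eqref{eq:joint}. Let $L_0$ and $L_1$ be its averages under the posterior and under $\pi_1(\cdot\mid\mathbf x)$. Then $L_0\ge2^{-N}$, and $L_1-L_0$ is the posterior average of $z\zeta(u)L$.

Expand the product $L$. A term contributes to this average only if it contains an odd number of factors involving $z$. By \eqref{eq:moments}, it must also contain at least $k-1$ factors involving $u$. These factors come from distinct calibration points. Consequently,
\[
|L_1-L_0|\le C^Nba^{k-1}\,\one{N'\ge k-1,\ N\ge k}.
\]
The indicator vanishes unless $N'\ge k$, or $N'=k-1$ and $N-N'\ge1$. The counts $N'$ and $N-N'$ are independent Poisson variables, with means $2nv_f$ and at most $2nv_c$, where $nv_f\le nv_c\le1$. The divergence in this cube is therefore
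\[
\E_{P^\circ}\frac{(L_1-L_0)^2}{L_0}\lesssim(ba^{k-1})^2(nv_f)^{k-1}(nv_c)\asymp\frac\Delta m,
\]
by \eqref{eq:scales}. There are at most $m$ such cubes. The total divergence is thus at most $2\{(1+C\Delta/m)^m-1\}\lesssim\Delta$.

Lemma~\ref{lem:priors} and \eqref{eq:delta2} now give $\sup_{P\in\mathcal P_0}\Ex_P\ge c'\Delta-Cb^2\Delta$ for a constant $c'>0$. Since $b\le n^{-\gb}$, this is at least $c'\Delta/2$ for $n\ge n_0$. \qed

\subsection{Proof of Proposition~\ref{prop:naive}}

(i) Fix a law in $\mathcal P_0$. Suppose that $\PP\{Y\in\ch(x)\mid X=x\}<1-\alpha$ on a set of features of positive probability. The whole batch lies in this set with positive probability, which contradicts \eqref{eq:target}. Hence $\ch$ is valid for $m=1$. Under $P^\circ$ the oracle threshold is $1/2$ for every batch, so the excess size does not depend on $m$. Apply Theorem~\ref{thm:lower} with $m=1$.

(ii) For families with $f\equiv1$, the proof of Lemma~\ref{lem:priors} applies with the batch replaced by all $n+m$ features, and the calibration sample replaced by the calibration outcomes. The alternative may then depend on all features. Let $\pi_0$ be the point mass at $P^\circ$, and partition $[0,1]^d$ into dyadic cubes of volume $v\asymp1/n$, with $v\le1/n$. Let the alternative have $\delta=-cv^{\gb}\sum_B\omega_B$, where the sum is over the cubes containing no calibration feature.

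The calibration outcomes have the same conditional law in both experiments, so $\chi=0$. A test point lies in the core of an empty cube with probability $2^{-d}(1-v)^n\gtrsim1$. Thus $\Ex_{P^\circ}\gtrsim D\asymp n^{-\gamma/d}$. \qed

\end{document}
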